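\documentclass[12pt]{article}

\usepackage{times}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{{\cal T}}
\newcommand{\D}{{\cal D}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{titlepage}

\baselineskip=18pt

\begin{center}

{\bf \Large A bracketing algorithm for multichain and discounted skip-free Markov decision processes on trees}

\vspace{1.5cm}

\vspace{1.5cm}

\begin{quote}
Collins showed that a finite recurrent average cost Markov decision process that is skip-free on a tree can be solved in finitely many sweeps, a sweep being one pass through the table of costs and transition probabilities. We give a different algorithm, which needs no recurrence assumption and has an explicit bound on its work. For every finite skip-free model on a tree with $N+1$ states, depth $M$ and $m\ge2$ actions, it finds the exact optimal costs and an optimal policy for the arithmetic cost of $O((M+\log N)\log m)$ sweeps. This holds for average costs with arbitrary multichain structure, and for discounted costs with any discount factor. The algorithm is deterministic and strongly polynomial, and its operation count is nearly linear in the size of the table when the depth is logarithmic. The same bound holds for discounted turn-based stochastic games that are skip-free on a tree.
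\end{quote}

\end{center}

\vfill

\noindent {\small KEYWORDS: Markov decision processes, Skip-free models, Multichain models, Action elimination, Strongly polynomial algorithms, Queueing}

\end{titlepage}

\section{Introduction} \label{sec:intro}

The work needed to solve a finite Markov decision process (MDP) exactly by the standard methods depends on its numerical data as well as on its size. The polynomial bounds for policy iteration grow with $1/(1-\beta)$, where $\beta$ is the discount factor (Ye 2011, Hansen et al.\ 2013), or with the largest mean return time to a reference state (Akian and Gaubert 2013). The fast exact algorithms of Graur et al.\ (2026) retain at least a factor $\log(1/(1-\beta))$. The recent strongly polynomial linear programming algorithm of OpenAI, discussed by Comin (2026), removes such dependence. However, the explicit bounds known to us have very high degree, for example $50$ in arXiv:2612.15390.

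Here we consider the {\em skip-free MDPs on trees} of Collins (2015). The states are the nodes of a rooted tree, and in one transition the process may stay where it is, move to its parent, or jump to any descendant. These models extend the one-dimensional skip-free models of queueing control (Stidham and Weber 1989), and they include controlled versions of multi-class last-come first-served queues (Yeung and Sengupta 1994).

The main theorem of Collins (2015, Theorem 2) concerns the average cost problem when the model is {\em recurrent}, that is, when every stationary policy gives an irreducible chain. A trial value of the average cost then determines all the other unknowns in one sweep from the leaves to the root. Collins updates the trial value by a form of Dinkelbach's (1967) method and proves that finitely many sweeps suffice, the only bound being the number of policies. He extends this to communicating models, and to one-dimensional discounted models. The reduction he proposes for discounted models on general trees is not valid (see Section~\ref{sec:disc}), and general multichain models are not treated.

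When there is a single unknown parameter, other tools are available. Madani (2002) and Dadush et al.\ (2020) bound Newton-type iterations in related models. The parametric search of Megiddo (1979), applied one level at a time, solves the recurrent average cost problem in $O(M\log(mN))$ sweeps, where the tree has $N+1$ nodes and depth $M$ and there are $m$ actions; see also Cole (1987). In a discounted or multichain model, however, each branch of the tree has its own unknown, and a direct use of these tools leads to nested searches. Small treewidth makes policy evaluation fast (Asadi et al.\ 2020) and gives a quasi-polynomial algorithm for turn-based games (Chatterjee et al.\ 2023), but a skip-free model with long jumps need not have small treewidth.

We show that every finite skip-free model on a tree, discounted or average cost, recurrent or not, can be solved for the cost of $O((M+\log N)\log m)$ sweeps. For recurrent average cost models this is within a logarithmic factor of what parametric search gives. The main advance is that the bound holds for multichain and discounted models, for which we know of no comparable result.

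The idea is to give every leaf its own trial value. The values passed towards the root by different branches then disagree. We resolve each disagreement twice, once by taking the smallest value and once by taking the largest. Neither calculation need solve the optimality equations, but at least one of them always proves, for one identified leaf, on which side of the trial value the true value lies. Some actions at that leaf can then be discarded. This test is the new ingredient. Discarding actions by means of bounds goes back to MacQueen (1967), and our choice of trial values is the pairing and median device of Megiddo (1983) and Dyer (1984).

Section~\ref{sec:model} describes the model and the measure of work. Section~\ref{sec:alg} presents the algorithm for a class of linear inequalities on a tree and states the main results. Section~\ref{sec:var} applies it to discounted models, multichain models and games. Section~\ref{sec:proofs} proves that it is correct and bounds its work.

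\section{The skip-free MDP model} \label{sec:model}

The state space $S=\{0,1,\ldots,N\}$, $N\ge1$, is the node set of a tree with root $0$. The {\em level} of a state is its distance from the root, and $M$ is the largest level. As in Collins (2015), $\rho(i)$ is the parent of $i\ne0$, $\D(i)$ is the set of descendants of $i$, and $\T(i)=\{i\}\cup\D(i)$. For $j\in\T(i)$, the set $\Delta(i,j)$ consists of the states after $i$ on the path from $i$ to $j$, so $\Delta(i,i)$ is empty. A {\em leaf} is a state other than the root that has no children. Leaves may occur at any level.

Each state has the action set $A$, with $|A|=m\ge2$. Action $a$ in state $i$ costs $c_i(a)$ and leads to $j$ with probability $p_{ij}(a)$. The model is {\em skip-free} if $p_{ij}(a)>0$ implies $j=\rho(i)$ or $j\in\T(i)$. This is our only assumption. We put $p_{0\rho(0)}(a)=0$, and $\bar p_{ik}(a)=\sum_{j\in\T(k)}p_{ij}(a)$ for $k\in\D(i)$.

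A {\em policy} is a map $d:S\to A$. Write $P_d$ for its transition matrix and $g_d(i)$ for its expected average cost from state $i$. In any finite MDP, under either the average or the discounted criterion, some such policy is optimal from all initial states, even among history dependent randomised rules (Puterman 1994, Chapters 6 and 9). The optimal average cost $g^*(i)$ may depend on $i$.

We count arithmetic operations and comparisons. Let $b$, with $1\le b\le M$, be such that no transition increases the level by more than $b$. The choice $b=M$ is always allowed. Let $b_j$ be the smaller of $b$ and the level of $j$, and set
\[
W=m\sum_{j\in S}(1+b_j)\le m(N+1)(b+1).
\]
The table of costs and of probabilities of the permitted transitions has $\Theta(W)$ entries, and the $\bar p_{ik}(a)$ can be found from it in $O(W)$ operations. By the cost of a {\em sweep} we mean $W$ operations. Up to a constant, this is the cost of one step of value iteration, or one iteration of Collins' algorithm, on that table.

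The motivating example of Collins (2015) is a pre-emptive last-come first-served queue with $K\ge2$ job classes and capacity $M$, converted to discrete time by uniformisation. A state lists the classes of the jobs present, so the tree is the complete $K$-ary tree of depth $M$ and $M\le\log_2N$. Single arrivals give $b=1$, and batch arrivals give $b\le M$.

Collins' algorithm can need many sweeps even on a shallow tree. Take a root with zero cost that moves to each of the leaves $1,\ldots,N$ with probability $1/N$. In leaf $j$, action $0$ costs nothing and returns to the root at once. Action $1$ returns with probability $p_j=1/(1+N2^j)$ and costs $j(1-p_j)$. Let $d^n$ use action $1$ exactly in the leaves $j\le n$. Its average cost is
\[
\frac{\sum_{j=1}^n j2^j}{2+\sum_{j=1}^n2^j}=n-1+2^{-n}.
\]
Given the average cost $x$ of the current policy, Collins' algorithm minimises $(c_j(a)-x)/p_{j0}(a)$ in leaf $j$. The two values are $-x$ and $-x-N2^j(x-j)$, so $d^n$ is followed by $d^{n-1}$ for $n\ge1$. Starting from $d^N$ it therefore takes at least $N$ sweeps, although $M=1$ and $m=2$.

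\section{The bracketing algorithm} \label{sec:alg}

We treat all our problems as instances of one system of inequalities. Fix $\lambda\ge0$. A {\em point} is a pair of vectors $x=(x_i)_{i\in S}$ and $y=(y_i)_{i\ne0}$ such that
\begin{equation} \label{eq:link}
x_i=x_{\rho(i)}+\lambda y_i, \qquad i\ne0 .
\end{equation}
A {\em skip-free system} has finitely many {\em rows} at each state. Row $a$ at state $i$ is the inequality $r_i(a)\ge0$, where the {\em slack} $r_i(a)$ is
\begin{equation} \label{eq:row}
r_i(a)=c_i(a)-s_i(a)x_i-p_i(a)y_i+\sum_{k\in\D(i)}q_{ik}(a)y_k .
\end{equation}
Here $s_i(a)\ge0$ and $p_i(a)\ge0$. At the root $p_0(a)=0$ and the term in $y_0$ is absent. We require $q_{ik}(a)=\sum_{j\in\T(k)}w_{ij}(a)$ for some weights $w_{ij}(a)\ge0$, $j\in\D(i)$. Changing the order of summation gives
\begin{equation} \label{eq:sum}
\sum_{k\in\D(i)}q_{ik}(a)y_k=\sum_{j\in\D(i)}w_{ij}(a)\sum_{k\in\Delta(i,j)}y_k .
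\end{equation}
Collins' form of the optimality equations corresponds to $\lambda=0$. In that case all the $x_i$ equal one trial average cost, and the $y_i$ are differences of relative costs.

A point is {\em feasible} if it satisfies every row. Let $X$ be the set of vectors $x$ that occur in feasible points. Call the system {\em regular} if $X$ is non-empty and bounded above and, in the case $\lambda=0$, every $s_i(a)$ is positive and every $i\ne0$ has a row with $p_i(a)>0$. The next lemma is of a standard type (Cottle and Veinott 1972).

\begin{lemma} \label{lem:max}
In any skip-free system, $X$ is closed under componentwise maxima. In a regular system, $X$ has a greatest element $x^*$.
\end{lemma}

\noindent {\bf Proof}
If $\lambda=0$ the elements of $X$ are constant vectors and the first claim is clear. If $\lambda>0$ then $x$ determines $y$, and (\ref{eq:link}) and (\ref{eq:sum}) give
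\begin{equation} \label{eq:mono}
\lambda r_i(a)=\lambda c_i(a)-\lambda s_i(a)x_i+p_i(a)(x_{\rho(i)}-x_i)+\sum_{j\in\D(i)}w_{ij}(a)(x_j-x_i).
\end{equation}
This is non-decreasing in each $x_j$ with $j\ne i$. The maximum of two elements of $X$ agrees with one of them at $i$ and is no smaller elsewhere, so it satisfies the rows at $i$. Finally, $X$ is a polyhedron, so in a regular system each coordinate attains its supremum on $X$. The maximum of these $N+1$ maximisers is $x^*$. \hfill $\Box$

\medskip

The rows at a leaf $\ell$ are simple. If $p_\ell(a)+\lambda s_\ell(a)>0$, then by (\ref{eq:link}) row $a$ says that $y_\ell\le f_a(x_{\rho(\ell)})$, where
\begin{equation} \label{eq:line}
f_a(u)=\alpha_a-\gamma_au=\frac{c_\ell(a)-s_\ell(a)u}{p_\ell(a)+\lambda s_\ell(a)}, \qquad \gamma_a\ge0,\quad \lambda\gamma_a\le1 .
\end{equation}
We call such a row a {\em line}. To choose between two lines we only need to know on which side of their crossing point $x^*_{\rho(\ell)}$ lies. A row at $\ell$ that is not a line reads $c_\ell(a)\ge0$ if $\lambda>0$, and $c_\ell(a)-s_\ell(a)x_0\ge0$ if $\lambda=0$.

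The algorithm deletes rows and leaves as it goes, and the notation below refers to the current system and tree. A {\em marked} state $k$ holds two trial values $u_k^-,u_k^+$ for $x_{\rho(k)}$, corresponding values $y_k^-,y_k^+$, and the names $\ell_k^-,\ell_k^+$ of the leaves from which they came. A formula containing $\pm$ is used once with each sign.

\bigskip

\noindent {\bf Bracketing algorithm}

\medskip

\noindent 1. \underline{Initialisation}:

\noindent All states are unmarked.

\medskip

\noindent 2. \underline{Iteration}:

\noindent While the root has a child, visit any unmarked state that has no unmarked child.

\medskip

\noindent $\bullet$ On visiting a leaf $\ell$:
\begin{itemize}
\item[(a)] Dispose of the rows that are not lines. If $\lambda>0$, discard them. If $\lambda=0$, move them to the root, keeping among all rows so moved only one with the least ratio $c/s$.

\item[(b)] Pair off the lines in turn. If the two lines about to be paired are parallel, discard the higher (either, if they coincide) and use the other in the next pair. At most one line is left unpaired.

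\item[(c)] If only one line $a$ remains, record $d(\ell)=a$ and $F_\ell=f_a$, and remove $\ell$ by substituting $y_\ell=F_\ell(x_{\rho(\ell)})$. That is, for each ancestor $i$ and each row $a'$ at $i$, with $q=q_{i\ell}(a')$, add $\alpha_aq$ to $c_i(a')$, add $\gamma_aq$ to $s_i(a')$, and subtract $\lambda\gamma_aq$ from $q_{ik}(a')$ for each $k\in\Delta(i,\rho(\ell))$.

\item[(d)] Otherwise let $\xi_\ell$ be a median of the abscissae at which the pairs cross. Set $u_\ell^\pm=\xi_\ell$, $\;y_\ell^\pm=\min_af_a(\xi_\ell)$ and $\ell_\ell^\pm=\ell$, and mark $\ell$.
\end{itemize}

\noindent $\bullet$ On visiting a state $i$ that has children, compute
\begin{align}
x_i^-&=\min_{k:\,\rho(k)=i}u_k^-, \qquad x_i^+=\max_{k:\,\rho(k)=i}u_k^+, \label{eq:minmax}\\
Q_i^\pm(a)&=c_i(a)-s_i(a)x_i^\pm+\sum_{k\in\D(i)}q_{ik}(a)y_k^\pm . \label{eq:Q}
\end{align}
Copy $\ell_i^-$ from a child attaining the minimum in (\ref{eq:minmax}), and $\ell_i^+$ from a child attaining the maximum. Then apply the first of the following cases that holds.
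\begin{itemize}
\item[(e)] {\em Upper verdict.} Some row has $p_i(a)=0$ and $Q_i^+(a)<0$. Put $\ell=\ell_i^+$. From each pair at $\ell$ that crosses at or to the right of $\xi_\ell$, discard the line with the larger $\gamma$. Unmark the states of $\Delta(i,\ell)$.

\item[(f)] {\em Lower verdict.} Every row has $p_i(a)=0$. Put $\ell=\ell_i^-$. From each pair at $\ell$ that crosses at or to the left of $\xi_\ell$, discard the line with the smaller $\gamma$. Unmark the states of $\Delta(i,\ell)$.

\item[(g)] Otherwise mark $i$ and set
\[
y_i^\pm=\min_{a:\,p_i(a)>0}Q_i^\pm(a)/p_i(a), \qquad u_i^\pm=x_i^\pm-\lambda y_i^\pm .
\]
\end{itemize}

\noindent 3. \underline{Termination}:

\noindent When only the root remains, let $x_0$ be the least ratio $c_0(a)/s_0(a)$ among rows with $s_0(a)>0$, and let $d(0)$ attain it. In the reverse of the order of removal, set $x_\ell=x_{\rho(\ell)}+\lambda F_\ell(x_{\rho(\ell)})$. Return $x$ and $d$.

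\begin{theorem} \label{th:alg}
Consider a regular skip-free system with at most $m+1$ rows at each state, in which $w_{ij}(a)=0$ whenever the levels of $i$ and $j$ differ by more than $b$. Then:\\
(i) The bracketing algorithm returns $x^*$. If $\lambda>0$, then $x^*$ is the only solution of the equations $r_i(d(i))=0$, $i\in S$, of the original system.\\
(ii) The algorithm can be carried out in $O((MW+N\log N)\log m)$ operations.\\
(iii) For rational data, every number computed has, in lowest terms, length polynomial in the length of the input.
\end{theorem}

Our main result for MDPs follows from this by the reductions in Section~\ref{sec:var}.

\begin{theorem} \label{th:main}
For any finite MDP that is skip-free on a tree, each of the following can be computed exactly by a deterministic algorithm in $O((MW+N\log N)\log m)$ operations, and hence for the cost of $O((M+\log N)\log m)$ sweeps.\\
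(i) The optimal average costs $g^*(i)$, $i\in S$, and a policy attaining all of them. If the model is recurrent, the normalised relative costs are obtained as well.\\
(ii) For any given $\beta\in(0,1)$, the optimal discounted costs and an optimal policy.\\
The implied constant is absolute. For rational data, all numbers computed have polynomial length.
\end{theorem}

\noindent {\bf Remarks}
(1) For the multi-class queue of Section~\ref{sec:model}, under either criterion, the bound is $O(mN\log N\log m)$ with single arrivals and $O(mN\log^2N\log m)$ with arbitrary batches.
(2) On the example of depth one in Section~\ref{sec:model} the bound is $O(N\log N)$, while Collins' algorithm takes order $N^2$ operations.
(3) Unlike Collins' algorithm, ours does not produce a sequence of improving policies. It makes progress by discarding actions.

\section{Discounted, multichain and game models} \label{sec:var}

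In the first two subsections we deduce Theorem~\ref{th:main} from Theorem~\ref{th:alg}. The third adapts the algorithm to two players.

\subsection{Discounted cost models} \label{sec:disc}

Take one row for each action, with the given cost $c_i(a)$ and with
\begin{equation} \label{eq:disc}
\lambda=1-\beta,\quad s_i(a)=1,\quad p_i(a)=\beta p_{i\rho(i)}(a),\quad w_{ij}(a)=\beta p_{ij}(a).
\end{equation}
Writing $v=x/(1-\beta)$, equation (\ref{eq:mono}) becomes
\[
r_i(a)=c_i(a)+\beta\sum_jp_{ij}(a)v_j-v_i .
\]
The optimal discounted cost is the greatest $v$ that makes all these slacks non-negative, and a policy whose slacks vanish at this $v$ is optimal (Puterman 1994, \S6.2). The system is therefore regular, and Theorem~\ref{th:alg} gives Theorem~\ref{th:main}(ii).

Collins (2015, \S4.1) proposes instead to reduce the discounted problem to an average cost problem. Each leaf is given a new child of zero cost, which returns to that leaf with probability $\beta$ and otherwise stays put. The original probabilities are multiplied by $\beta$, and the remaining probability $1-\beta$ at $i$ is shared, equally say, among the new states in the subtree of $i$. This is valid on a path, but it can fail when the tree branches.

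For example, let $\beta=1/2$, and let a root of zero cost move to leaves $1$ and $2$ with equal probability. Leaf $2$ costs $3$ and returns at once. Leaf $1$ costs $1$ and has a fast and a slow action, with return probabilities $1$ and $1/2$. The fast action gives $v=(4/3,5/3,11/3)$, and it is the only optimal action, since $1+(v_0+v_1)/4=7/4>v_1$. In the modified model, a cycle from the root has mean cost $4$ and mean length $6$ under the fast action, and mean cost $5$ and mean length $8$ under the slow one. As $5/8<4/6$, the reduction selects the wrong action.

\subsection{Multichain average cost models} \label{sec:multi}

We follow the classical plan of solving the communicating parts of the model first and then deciding in which part to settle (Bather 1973, Ross and Varadarajan 1991). These parts are the maximal end components of de Alfaro (1997). On a tree they can be found in two sweeps, and both stages of the plan give skip-free systems.

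Working from the leaves to the root, call action $a$ at $i$ {\em safe} if every $k\in\D(i)$ with $\bar p_{ik}(a)>0$ is returnable. Call $i\ne0$ {\em returnable} if it has a safe action with $p_{i\rho(i)}(a)>0$. Then, working from the root to the leaves, call $k\ne0$ {\em attached} if $\bar p_{ik}(a)>0$ for some internal action $a$ at some ancestor $i$. Call action $a$ at $i$ {\em internal} if it is safe and either $i$ is attached or $p_{i\rho(i)}(a)=0$.

Cut the edge from each unattached state $k\ne0$ to its parent. A {\em block} is a resulting component in which some state has an internal action. Its {\em top} is its state of least level. The blocks are found in $O(W)$ operations.

\begin{lemma} \label{lem:block}
(i) Internal actions in a block $C$ keep the process in $C$, and every state of $C$ can be reached from every other by using them. Every state of $C$ has an internal action, and every state other than the top has one with $p_{i\rho(i)}(a)>0$.\\
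(ii) Every recurrent class of every policy lies in one block and uses only internal actions.
\end{lemma}

\noindent {\bf Proof}
(i) Internal actions are safe, so an attached state is returnable and has an internal action that can lead to its parent. Hence the top can be reached from every state of $C$. Let $a$ be internal at $i$. If $p_{i\rho(i)}(a)>0$ then $i$ is attached. If $p_{ij}(a)>0$ with $j\in\D(i)$ then all states of $\Delta(i,j)$ are attached. So $a$ does not leave the component of $i$.

If $k$ is attached because of action $a$ at $i$, then $i$ and $k$ are in the same component, and $k$ can be reached from $i$ by jumping into $\T(k)$ and stepping back. By induction on the level, every state of $C$ can be reached from the top. In particular the top has an internal action if $|C|>1$. If $|C|=1$ it has one by definition.

(ii) Let $E$ be a recurrent class of $d$, and let $t\in E$ have least level. Then $p_{t\rho(t)}(d(t))=0$, so $\T(t)$ is closed under $d$ and contains $E$. A subtree $\T(k)$ can be left only by the step from $k$ to $\rho(k)$. Hence, if $j\in E$, every $k\in\Delta(t,j)$ lies in $E$ and has $p_{k\rho(k)}(d(k))>0$. In particular, if $i\in E$ and $\bar p_{ik}(d(i))>0$, then $k\in E\setminus\{t\}$. Induction from the leaves now shows that $d$ is safe on $E$ and that the states of $E\setminus\{t\}$ are returnable.

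It follows that $d(t)$ is internal. For $k\in E\setminus\{t\}$, the process started at $t$ enters $\T(k)$, and can do so only from an ancestor $i\in E$ of $k$. By induction on the level $d(i)$ is internal, so $k$ is attached and $d(k)$ is internal. \hfill $\Box$

\medskip

\noindent {\em First stage.}
On each block $C$, rooted at its top, form a system with one row for each internal action, using the given costs and
\[
\lambda=0,\quad s_i(a)=1,\quad p_i(a)=p_{i\rho(i)}(a),\quad w_{ij}(a)=p_{ij}(a).
\]
Write $x$ for the common value of the $x_i$, and $h_i$ for the sum of the $y_k$ on the path from the top to $i$. By (\ref{eq:sum}) the rows read
\begin{equation} \label{eq:avg}
x+h_i\le c_i(a)+\sum_jp_{ij}(a)h_j .
\end{equation}
They hold with $h=0$ and $x$ the least cost. There is a recurrent class in $C$ that uses internal actions, by Lemma~\ref{lem:block}(i). Averaging (\ref{eq:avg}) over the stationary distribution of any such class shows that $x$ is at most its average cost. With Lemma~\ref{lem:block}(i), this shows that the system is regular. The algorithm finds the largest feasible $x$, say $\theta_C$. By Lemma~\ref{lem:block}(ii), no recurrent class in $C$ has average cost below $\theta_C$.

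To attain $\theta_C$ we use one sweep of Collins' recursion. For the states of $C$ other than the top, define
\[
y_i(x)=\min_a\Big\{\Big(c_i(a)-x+\sum_{k\in\D(i)\cap C}\bar p_{ik}(a)y_k(x)\Big)\Big/p_{i\rho(i)}(a)\Big\},
\]
where $a$ ranges over the internal actions with $p_{i\rho(i)}(a)>0$. These values satisfy all rows with $p_i(a)>0$. By induction from the leaves, $y(x)\ge y$ whenever $(x,y)$ is feasible. The slacks of rows with $p_i(a)=0$ are non-decreasing in $y$, so $(\theta_C,y(\theta_C))$ is feasible. Some row with $p_i(a)=0$ has zero slack there, since otherwise the continuity of $y(x)$ would allow a larger $x$.

Let such a row be at state $t_C$, and put $E_C=C\cap\T(t_C)$. Let $d_C$ use that row at $t_C$ and the minimising actions elsewhere in $E_C$. Then $E_C$ is closed under $d_C$, and (\ref{eq:avg}) holds with equality for $d_C$ and $x=\theta_C$. So $d_C$ has average cost $\theta_C$ from every state of $E_C$.

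If the model is recurrent, then $S$ is the only block, all actions are internal and $t_C=0$. Thus $\theta_C$ and $h$ solve the average cost optimality equations with $h_0=0$, and $h$ is the vector of normalised relative costs.

\medskip

\noindent {\em Second stage.}
On the whole tree take $\lambda=1$ and the rows
\begin{equation} \label{eq:stop}
x_i\le\sum_jp_{ij}(a)x_j \quad (i\in S,\ a\in A), \qquad x_{t_C}\le\theta_C \quad (C\mbox{ a block}).
\end{equation}
Rows of the first kind have $c_i(a)=s_i(a)=0$, $p_i(a)=p_{i\rho(i)}(a)$ and $w_{ij}(a)=p_{ij}(a)$. Those of the second kind, the {\em stopping rows}, have $c=\theta_C$, $s=1$ and no other terms.

The constant vector $\min_C\theta_C$ is feasible. Any feasible $x$ is constant on each block $C$, because the set where it attains its maximum over $C$ is closed under internal actions. Hence $x\le\theta_C$ on $C$. For any policy $d$ we have $x\le P_dx$, so $x\le P_d^*x$, where $P_d^*$ is the Ces\`aro limit of the powers of $P_d$. The rows of $P_d^*$ are supported on the recurrent classes of $d$, where $x\le g_d$ by the first stage. Thus $x\le P_d^*g_d=g_d$. So the system is regular and $x^*\le g^*$.

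Now let $d$ be the choice of rows returned by the algorithm. Let $P$ be its transition matrix, with a zero row wherever $d$ chooses to stop. By Theorem~\ref{th:alg}(i), $I-P$ is non-singular, so the process stops with probability one. Let $E$ be the union of the sets $E_C$ for which $d$ stops at $t_C$. On each of these sets $x^*=\theta_C$.

Define $d^*$ to be $d_C$ on each of these sets and $d$ outside $E$. Under $d^*$ the process reaches $E$ with probability one, and $x^*=P_{d^*}x^*$ outside $E$. So $x_i^*$ is the expected value of $\theta_C$ for the set $E_C$ that is entered from $i$, and this is $g_{d^*}(i)$. Hence $g_{d^*}=x^*=g^*$.

The blocks are disjoint and have depth at most $M$, so the first stage as a whole obeys the bound of Theorem~\ref{th:alg}(ii). So does the second stage, whose data $\theta_C$ have polynomial length. This proves Theorem~\ref{th:main}(i).

\subsection{Discounted games} \label{sec:game}

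In a turn-based game each state belongs either to a player who minimises the discounted cost or to one who maximises it. Write $\mathrm{opt}$ for $\min$ or $\max$ according to the owner of the state. With the coefficients (\ref{eq:disc}), the equations
\begin{equation} \label{eq:game}
\mathrm{opt}_a\,r_i(a)=0, \qquad i\in S,
\end{equation}
have a unique solution $x^*$. The value of the game is $x^*/(1-\beta)$, and actions with zero slack at $x^*$ are optimal for both players (Shapley 1953).

We change the algorithm only at the maximiser's states. There the minima over rows in (d), (g) and step 3 become maxima, and whenever one of two lines is to be discarded we discard the other instead. Equation (\ref{eq:minmax}) is unchanged. A lower verdict is given if some row has $p_i(a)=0$ and $Q_i^-(a)>0$. Failing that, an upper verdict is given if every row has $p_i(a)=0$. Otherwise (g) applies.

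\begin{theorem} \label{th:game}
For any finite discounted turn-based game that is skip-free on a tree, the modified algorithm finds the value and optimal policies for both players, within the bounds of Theorem~\ref{th:alg}(ii) and (iii).
\end{theorem}

\section{Proofs of Theorems \ref{th:alg} and \ref{th:game}} \label{sec:proofs}

We begin with two observations on the marks. First, all rows at the root have $p_0(a)=0$, so the root is never marked and there is always a state to visit. Second, the ancestors of an unmarked state are always unmarked. Any state whose rows or children change is either unmarked already or is unmarked at that moment. Hence the values held by marked states always satisfy (d), (\ref{eq:minmax}), (\ref{eq:Q}) and (g) for the current system.

For a marked leaf $k$, put $x_k^\pm=\xi_k+\lambda y_k^\pm$ and define $Q_k^\pm(a)$ by (\ref{eq:Q}). Then $x_k^\pm=u_k^\pm+\lambda y_k^\pm$ at every marked state.

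Suppose that a state $i$ with children is being visited. The trial values need not satisfy (\ref{eq:link}), so we define vectors on $\T(i)$ that do:
\[
\hat x_i^\pm=x_i^\pm, \qquad \hat x_k^\pm=\hat x^\pm_{\rho(k)}+\lambda y_k^\pm \quad (k\in\D(i)).
\]
At $(\hat x^\pm,y^\pm)$, the slack of row $a$ at $k\in\D(i)$ is
\begin{equation} \label{eq:slack}
Q_k^\pm(a)-p_k(a)y_k^\pm+s_k(a)(x_k^\pm-\hat x_k^\pm),
\end{equation}
and the slack of a row at $i$ with $p_i(a)=0$ is $Q_i^\pm(a)$.

\begin{lemma} \label{lem:order}
During the visit to $i$:\\
(i) $Q_k^-(a)\ge Q_k^+(a)$ for every $k\in\T(i)$ and every row $a$ at $k$.\\
(ii) For $k\in\D(i)$, $\;\min_a\{Q_k^\pm(a)-p_k(a)y_k^\pm\}=0$. The minimum is attained by a line if $k$ is a leaf, and by a row with $p_k(a)>0$ otherwise.\\
(iii) $\hat x_k^-\le x_k^-$ and $\hat x_k^+\ge x_k^+$ for $k\in\T(i)$. Also $\hat x^\pm_{\rho(\ell)}=\xi_\ell$ for $\ell=\ell_i^\pm$.
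\end{lemma}

\noindent {\bf Proof}
(i) We show by induction from the leaves that $u_k^-\le u_k^+$ and $y_k^-\ge y_k^+$ at marked states. At a leaf the two signs give the same values, including those of $Q$. If the inequalities hold on $\D(k)$, then (\ref{eq:minmax}) gives $x_k^-\le x_k^+$, and (\ref{eq:Q}) gives $Q_k^-(a)\ge Q_k^+(a)$. If $k$ is marked, (g) then gives both inequalities at $k$.

(ii) At a leaf the expression in braces equals $(p_k(a)+\lambda s_k(a))(f_a(\xi_k)-y_k^\pm)$, and the claim follows from (d). At any other state, (g) makes the minimum over rows with $p_k(a)>0$ equal to zero. Rows with $p_k(a)=0$ have $Q_k^-(a)\ge Q_k^+(a)\ge0$, because (e) did not apply when $k$ was marked.

(iii) If $\hat x^-_{\rho(k)}\le x^-_{\rho(k)}$, then
\[
\hat x_k^-\le x^-_{\rho(k)}+\lambda y_k^-\le u_k^-+\lambda y_k^-=x_k^- .
\]
On the path from $i$ to $\ell=\ell_i^-$ we have $x^-_{\rho(k)}=u_k^-$, so equality holds along it and $\hat x^-_{\rho(\ell)}=u_\ell^-=\xi_\ell$. For the other sign, reverse the inequalities. \hfill $\Box$

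\medskip

The next lemma is the central step.

\begin{lemma} \label{lem:verdict}
Suppose that the current system is regular and that a verdict on the leaf $\ell$ is given at $i$. If it is a lower verdict then $x^*_{\rho(\ell)}\ge\xi_\ell$. If it is an upper verdict then $x^*_{\rho(\ell)}<\xi_\ell$.
\end{lemma}

\noindent {\bf Proof}
{\em Lower verdict.} Every row at $i$ has $p_i(a)=0$ and, since (e) did not apply, $Q_i^-(a)\ge Q_i^+(a)\ge0$. By (\ref{eq:slack}) and Lemma~\ref{lem:order}, $(\hat x^-,y^-)$ therefore satisfies all rows at all states of $\T(i)$. If $i=0$ it is a feasible point, so $\hat x^-\le x^*$.

If $i\ne0$, regularity forces $\lambda>0$, and by (\ref{eq:mono}) the rows in $\T(i)$ involve only the $x_j$ with $j\in\T(i)$. Replace $x^*$ by $\max(x^*,\hat x^-)$ on $\T(i)$. The rows in $\T(i)$ still hold, by the argument of Lemma~\ref{lem:max}. The other rows still hold, because their slacks are non-decreasing in the coordinates changed. Since $x^*$ is greatest, again $\hat x^-\le x^*$ on $\T(i)$. In both cases $x^*_{\rho(\ell)}\ge\hat x^-_{\rho(\ell)}=\xi_\ell$.

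\smallskip

{\em Upper verdict.} Let $a_i$ be a row at $i$ with $p_i(a_i)=0$ and $Q_i^+(a_i)<0$. For $k\in\D(i)$, let $a_k$ be the row given by Lemma~\ref{lem:order}(ii) for the sign $+$. We omit these rows from the notation. By (\ref{eq:slack}), their slacks at $(\hat x^+,y^+)$ are at most zero, and the slack at $i$ is negative.

Let $(x^*,y)$ be feasible, and put $e_k=x^*_k-\hat x_k^+$ and $z_k=y_k-y_k^+$. Then $e_k=e_{\rho(k)}+\lambda z_k$ for $k\in\D(i)$. Define
\[
R_k=-s_ke_k+\sum_{j\in\D(k)}q_{kj}z_j, \qquad k\in\T(i).
\]
Subtracting the slacks at the two points gives
\begin{equation} \label{eq:diff}
p_kz_k\le R_k \quad (k\in\D(i)), \qquad 0<R_i .
\end{equation}
We claim that for each $k\in\D(i)$ there is a number $t_k\ge0$ such that
\begin{equation} \label{eq:t}
z_k\le-t_ke_{\rho(k)}, \qquad \lambda t_k\le1,
\end{equation}
with $\lambda t_k<1$ unless $k$ is a leaf.

Fix $k\in\T(i)$ and assume the claim on $\D(k)$. For $j\in\T(k)$ let $Z_j=\sum_{n\in\Delta(k,j)}z_n$, so that $Z_k=0$ and $e_j=e_k+\lambda Z_j$. For $j\in\D(k)$,
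\[
Z_j=Z_{\rho(j)}+z_j\le(1-\lambda t_j)Z_{\rho(j)}-t_je_k .
\]
Induction along the paths from $k$ gives $Z_j\le-\tau_je_k$, where $\tau_k=0$ and $\tau_j=(1-\lambda t_j)\tau_{\rho(j)}+t_j\ge0$. By (\ref{eq:sum}),
\begin{equation} \label{eq:sigma}
R_k\le-\sigma_ke_k, \qquad \mbox{where } \sigma_k=s_k+\sum_{j\in\D(k)}w_{kj}\tau_j\ge s_k .
\end{equation}
If $k\ne i$, then (\ref{eq:diff}) and (\ref{eq:sigma}) give $(p_k+\lambda\sigma_k)z_k\le-\sigma_ke_{\rho(k)}$. The factor $p_k+\lambda\sigma_k$ is positive by the choice of $a_k$. So (\ref{eq:t}) holds with $t_k=\sigma_k/(p_k+\lambda\sigma_k)$, and $\lambda t_k<1$ when $p_k>0$. The claim follows by induction from the leaves.

For $k=i$, (\ref{eq:diff}) and (\ref{eq:sigma}) give $0<-\sigma_ie_i$, so $e_i<0$. By (\ref{eq:t}), $e_k\le(1-\lambda t_k)e_{\rho(k)}$, and the factor is positive for each $k\in\Delta(i,\rho(\ell))$. Hence $e_{\rho(\ell)}<0$, that is, $x^*_{\rho(\ell)}<\hat x^+_{\rho(\ell)}=\xi_\ell$. \hfill $\Box$

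\begin{lemma} \label{lem:keep}
Each visit turns a regular skip-free system into a regular skip-free system with the same $x^*$ on the remaining states, and preserves the bound $b$. When a leaf $\ell$ is removed, $x^*_\ell=x^*_{\rho(\ell)}+\lambda F_\ell(x^*_{\rho(\ell)})$.
\end{lemma}

\noindent {\bf Proof}
Steps (a) and (b) do not change the feasible set. The leaf has at least one line. For $\lambda=0$ this is part of regularity. For $\lambda>0$, without a line $x_\ell$ could be increased indefinitely. No later step discards the last line, and no step decreases any $s_i(a)$ or changes any $p_i(a)$. So the additional conditions required when $\lambda=0$ are preserved throughout.

In step (c), $x_\ell$ occurs in no row at another state, and $y_\ell$ occurs there only with non-negative coefficients. Giving $y_\ell$ its largest permitted value $F_\ell(x_{\rho(\ell)})$ therefore projects the feasible set onto the remaining variables. It also gives the formula for $x^*_\ell$. The updates listed in (c) follow from
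\[
x_{\rho(\ell)}=x_i+\lambda\sum_{k\in\Delta(i,\rho(\ell))}y_k .
\]
In terms of weights, they delete $w_{i\ell}(a')=q$ and, if $i\ne\rho(\ell)$, add $(1-\lambda\gamma_a)q\ge0$ to $w_{i\rho(\ell)}(a')$. So the result is a skip-free system with the same $b$.

After a lower verdict, each discarded line lies on or above its partner on $[\xi_\ell,\infty)$. A feasible point of the new system with $x_{\rho(\ell)}\ge\xi_\ell$ is thus feasible for the old one. Let $x$ belong to the new set $X$. By Lemma~\ref{lem:max}, so does $\max(x,x^*)$, and by Lemma~\ref{lem:verdict} its coordinate at $\rho(\ell)$ is at least $\xi_\ell$. It therefore belongs to the old set $X$, and $x\le x^*$.

After an upper verdict, a feasible point of the new system with $x_{\rho(\ell)}\le\xi_\ell$ is likewise feasible for the old one. By Lemma~\ref{lem:verdict}, all old feasible points have $x_{\rho(\ell)}<\xi_\ell$. Suppose a new feasible point had $x_{\rho(\ell)}>\xi_\ell$. The segment joining it to an old one would contain a new feasible point with $x_{\rho(\ell)}=\xi_\ell$. That point would be feasible for the old system, a contradiction. So the feasible set is unchanged. \hfill $\Box$

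\begin{lemma} \label{lem:work}
The algorithm terminates, and can be carried out in $O((MW+N\log N)\log m)$ operations.
\end{lemma}

\noindent {\bf Proof}
We keep three kinds of record. First, each state has a count of its unmarked children, and we keep a list of the states eligible for a visit. These take constant work for each removal or change of a mark.

Second, for every row we store the two sums in (\ref{eq:Q}), formed with the most recent values $y_k^\pm$, which are initially zero. When $k$ is marked, we correct the sums at its $b_k$ nearest ancestors in $O(mb_k)$ operations. Removing $\ell$ changes $O(mb_\ell^2)$ coefficients, each requiring one correction to each of two sums.

Third, to evaluate (\ref{eq:minmax}), we place the original children of each state $i$ at the terminal nodes of a fixed binary tree, with child $k$ at depth
\[
\delta_k=\big\lceil\log_2(|\T(i)|/|\T(k)|)\big\rceil .
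\]
The sizes here refer to the original tree. Such a binary tree exists by Kraft's inequality. All of them can be built in $O(N\log(N+1))$ operations, by assigning binary codewords in order of length. Each node stores the least $u_k^-$ and the greatest $u_k^+$ beneath it, with the children attaining them. Children that have been removed or never marked are ignored. Marking or removing $k$ needs $O(\delta_k)$ updates. Along any path from the root of the state tree, the $\delta_k$ sum to at most $M+\log_2(N+1)$.

A median can be found in linear time (Blum et al.\ 1973). So a visit that marks $k$ costs $O(mb_k+\delta_k)$, a visit that removes $\ell$ costs $O(mb_\ell^2+\delta_\ell)$, and a visit that gives a verdict costs $O(m+M)$. Every visit is of one of these kinds. The removals and the first markings of all states together cost $O(MW+N\log N)$.

Charge every other marking to the verdict that last unmarked the state concerned. A verdict on $\ell$ unmarks only states $k$ on the path from the root to $\ell$, and these have $b_k\le b_\ell$. Its cost, with these charges, is
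\[
O(Mmb_\ell+\log N).
\]
If $\ell$ has $n\ge2$ lines, then it has $\lfloor n/2\rfloor\ge n/3$ pairs, and a verdict discards a line from at least half of them. So each state is the subject of $O(\log m)$ verdicts. Summing over $\ell$, and using $m\sum_\ell b_\ell\le W$, gives the result. \hfill $\Box$

\medskip

\noindent {\bf Proof of Theorem \ref{th:alg}}
(i) By Lemma~\ref{lem:work} the algorithm reaches step 3. The rows then read $c_0(a)-s_0(a)x_0\ge0$, and the system is regular by Lemma~\ref{lem:keep}. So some $s_0(a)$ is positive and the value chosen is $x_0^*$. The same lemma shows that the back substitution gives $x^*$.

Let $\lambda>0$. Step (c) adds multiples of the row $d(\ell)$ to other rows. The original equations $r_i(d(i))=0$, $i\in S$, are therefore equivalent to $x_0=x_0^*$ together with $y_\ell=F_\ell(x_{\rho(\ell)})$ for $\ell\ne0$. By (\ref{eq:link}), their only solution is $x^*$.

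(ii) This is Lemma~\ref{lem:work}.

(iii) Use (\ref{eq:link}) to write the rows in the variables $x_0$ and $y$. Step (c) is then Gaussian elimination of $y_\ell$. So at every stage the entries of the rows are ratios of minors of the original augmented matrix, and have polynomial length. Up to sign, $c_i(a)$, $s_i(a)$, $q_{ik}(a)$ and, for $i\ne0$, $p_i(a)+\lambda s_i(a)$ are among these entries. Hence the current coefficients, the lines and the crossing points all have polynomial length.

Once the choices attaining the minima and maxima are fixed, the trial values in a subtree solve a non-singular triangular system of order $O(N)$ with these numbers as data. The same is true of the values in step 3. By Cramer's rule they have polynomial length. Each stored sum has at most $N$ terms, each a product of two such numbers. \hfill $\Box$

\medskip

\noindent {\bf Proof of Theorem \ref{th:game}}
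Here $\lambda>0$ and $s_i(a)\ge1$ throughout, so every row at a leaf is a line. We show that the solution $x^*$ of the original equations (\ref{eq:game}) continues to solve the current ones.

Parts (i) and (iii) of Lemma~\ref{lem:order} hold with the same proofs. Part (ii) holds with $\mathrm{opt}$ in place of $\min$. Indeed, if a marked state of the maximiser has children, then its rows with $p_k(a)=0$ have $Q_k^+(a)\le Q_k^-(a)\le0$.

Consider a lower verdict at $i$, and extend $\hat x^-$ by $x^*$ outside $\T(i)$. By (\ref{eq:slack}), $\mathrm{opt}_a\,r_k(a)\ge0$ at $\hat x^-$ for all $k\in\D(i)$. This also holds for $k=i$. If the minimiser owns $i$, then all rows have $p_i(a)=0$ and $Q_i^-(a)\ge0$. If the maximiser owns $i$, then some row has $p_i(a)=0$ and $Q_i^-(a)>0$.

Suppose $\hat x^--x^*$ had a positive maximum, attained at $k\in\T(i)$. By (\ref{eq:mono}), every slack at $k$ would be strictly smaller at $\hat x^-$ than at $x^*$. This would give $\mathrm{opt}_a\,r_k(a)<0$ at $\hat x^-$, a contradiction. Hence $x^*_{\rho(\ell)}\ge\xi_\ell$. Reversing the signs and exchanging the players shows that an upper verdict implies $x^*_{\rho(\ell)}\le\xi_\ell$.

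Thus every discarded line has a partner that is at least as good at $x^*$ for the owner of the leaf, and $x^*$ still solves (\ref{eq:game}) after the discard. When a leaf is removed, its last line has zero slack at $x^*$, so the substitution changes no slack at $x^*$. Step 3 therefore returns $x^*$, and each $d(i)$ has zero slack at $x^*$ in the original game. The proofs of Lemma~\ref{lem:work} and Theorem~\ref{th:alg}(iii) apply unchanged. \hfill $\Box$

\medskip

\noindent {\bf Remark}
For trees of logarithmic depth our bound is within logarithmic factors of the size of the table. For deep trees the factor $M$ can be as large as $N$, and we do not know whether it can be avoided in general.

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt \parsep=0pt}
\small

\item Akian, M. and Gaubert, S. (2013), `Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial', arXiv:1310.4953.

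\item arXiv:2612.15390 (2026), `Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations', preprint.

\item Asadi, A., Chatterjee, K., Goharshady, A. K., Mohammadi, K. and Pavlogiannis, A. (2020), `Faster algorithms for quantitative analysis of Markov chains and Markov decision processes with small treewidth', arXiv:2004.08828.

\item Bather, J. (1973), `Optimal decision procedures for finite Markov chains. Part III: General convex systems', {\em Advances in Applied Probability} {\bf 5}, 541--553.

\item Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L. and Tarjan, R. E. (1973), `Time bounds for selection', {\em Journal of Computer and System Sciences} {\bf 7}, 448--461.

\item Chatterjee, K., Meggendorfer, T., Saona, R. and Svoboda, J. (2023), `Faster algorithm for turn-based stochastic games with bounded treewidth', {\em Proceedings of SODA 2023}.

\item Cole, R. (1987), `Slowing down sorting networks to obtain faster sorting algorithms', {\em Journal of the ACM} {\bf 34}, 200--208.

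\item Collins, E. J. (2015), `Models and algorithms for skip-free Markov decision processes on trees', {\em Journal of the Operational Research Society} {\bf 66}, 1595--1604. Our references are to the version arXiv:1309.4291.

\item Comin, C. (2026), `Explicit strongly polynomial bounds for mean-payoff and parity games', arXiv:2612.09645.

\item Cottle, R. W. and Veinott, A. F. (1972), `Polyhedral sets having a least element', {\em Mathematical Programming} {\bf 3}, 238--249.

\item Dadush, D., Koh, Z. K., Natura, B. and V\'egh, L. A. (2020), `An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems', arXiv:2004.08634.

\item de Alfaro, L. (1997), {\em Formal Verification of Probabilistic Systems}, PhD thesis, Stanford University.

\item Dinkelbach, W. (1967), `On nonlinear fractional programming', {\em Management Science} {\bf 13}, 492--498.

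\item Dyer, M. E. (1984), `Linear time algorithms for two- and three-variable linear programs', {\em SIAM Journal on Computing} {\bf 13}, 31--45.

\item Graur, A., Sidford, A. and Tu, T.-W. (2026), `Randomization for faster exact optimization of discounted Markov decision processes', arXiv:2606.05110.

\item Hansen, T. D., Miltersen, P. B. and Zwick, U. (2013), `Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor', {\em Journal of the ACM} {\bf 60}, Article 1.

\item MacQueen, J. (1967), `A test for suboptimal actions in Markovian decision problems', {\em Operations Research} {\bf 15}, 559--561.

\item Madani, O. (2002), `On policy iteration as a Newton's method and polynomial policy iteration algorithms', {\em Proceedings of AAAI 2002}.

\item Megiddo, N. (1979), `Combinatorial optimization with rational objective functions', {\em Mathematics of Operations Research} {\bf 4}, 414--424.

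\item Megiddo, N. (1983), `Linear-time algorithms for linear programming in $R^3$ and related problems', {\em SIAM Journal on Computing} {\bf 12}, 759--776.

\item Puterman, M. L. (1994), {\em Markov Decision Processes: Discrete Stochastic Dynamic Programming}, Wiley, New York.

\item Ross, K. W. and Varadarajan, R. (1991), `Multichain Markov decision processes with a sample path constraint: a decomposition approach', {\em Mathematics of Operations Research} {\bf 16}, 195--207.

\item Shapley, L. S. (1953), `Stochastic games', {\em Proceedings of the National Academy of Sciences} {\bf 39}, 1095--1100.

\item Stidham, S. and Weber, R. R. (1989), `Monotonic and insensitive optimal policies for control of queues with undiscounted costs', {\em Operations Research} {\bf 37}, 611--625.

\item Ye, Y. (2011), `The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate', {\em Mathematics of Operations Research} {\bf 36}, 593--603.

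\item Yeung, R. W. and Sengupta, B. (1994), `Matrix product-form solutions for Markov chains with a tree structure', {\em Advances in Applied Probability} {\bf 26}, 965--987.

\end{list}

\end{document}
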